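\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}

\title{The Number of Support Vectors and Neurons in\\ Max-margin ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a ReLU network with a fixed normalized margin has a sublinear number of support vectors, whatever its width and whatever the labels. The setting is that of bias-free networks on $n$ independent inputs whose log-norm, given the direction, has a density bounded by $\Lambda$. With high probability, every network of depth $L$ and margin $\gamma$ has $\cO((n\Lambda\sqrt{L}/\gamma)^{2/3})$ support vectors, in any input dimension. At each KKT point of the max-margin problem, and hence at the limits of gradient flow, the same quantity bounds the rank of every weight matrix. It also bounds the number of neurons that a shallow network needs to attain the maximal margin exactly, for which the representer theorem gives $n$. For shallow networks on $\bR^d$, the exponent improves to $2(d-1)/(3d)$, up to a logarithmic factor. We show that both exponents are optimal for the numbers of support vectors and neurons of shallow max-margin networks.
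\end{abstract}

\section{Introduction}

In binary classification, one observes inputs $X_1,\dots,X_n\in\bR^d$ with labels $Y_1,\dots,Y_n\in\{-1,1\}$ and looks for a function whose sign predicts the label. An over-parameterized neural network $f_\theta$ can separate the sample in many ways. A natural choice is given by the max-margin problem
\begin{equation}\label{max margin}
\min_\theta \frac12\|\theta\|_2^2 \quad \text{subject to}\quad Y_if_\theta(X_i)\ge 1,\quad i=1,\dots,n.
\end{equation}
For homogeneous networks, this problem describes the limit of vanishing weight decay \citep{wei2019} and the implicit bias of gradient methods \citep{lyu2020,ji2020,chizat2020}.

Two integers measure the size of a solution. One is the number of support vectors, that is, of samples whose constraint holds with equality. The other is the number of neurons. For networks with one hidden layer, Carath\'eodory's theorem provides a solution with at most $n$ neurons \citep{rosset2007,bach2017}. This is the width at which convex reformulations of training are guaranteed to be exact \citep{pilanci2020,kim2025}. For deep networks, $n(n+1)$ neurons per layer suffice \citep{jacot2022}. Sparsity results of a stronger kind are available for univariate inputs \citep{safran2022}. For general multivariate inputs, we know of no bound that is sublinear in $n$ for either integer. The classical margin theory controls the number of mistakes, and the number of neurons needed to retain a fraction of the margin, but it does not control the size of an exact solution.

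This paper determines the worst-case growth exponents of the two integers for shallow bias-free ReLU networks, and gives upper bounds at every depth. We assume only that the inputs are independent samples from a distribution on the unit ball under which $\log\|X\|_2$, given the direction of $X$, has a density bounded by $\Lambda$. The labels may be noiseless, noisy or adversarial. Our first result (Theorem \ref{thm:upper}) states that, with high probability, all networks of depth $L$ and normalized margin $\gamma$ satisfy
\begin{equation}\label{intro bound}
\#\{\text{support vectors}\}\lesssim \bigg(\frac{n\Lambda\sqrt{L}}{\gamma}\bigg)^{2/3},
\end{equation}
with an absolute constant. (We write $A\lesssim B$ or $B\gtrsim A$ if $A$ is at most a constant multiple of $B$, and $A\asymp B$ if both inequalities hold.) For shallow networks on $\bR^d$, the right-hand side can be replaced by $(n\Lambda/\gamma)^{\frac{2(d-1)}{3d}}\log n$, with a constant depending on $d$. No optimality of the network is required. The bounds therefore apply to all KKT points of (\ref{max margin}), where they also control the rank of each weight matrix and the width after a pruning that preserves the margin (Theorem \ref{thm:width}). When $\Lambda$, $L$ and $\gamma$ are fixed, the sufficient width drops from $n$ to $\cO(n^{2/3})$ for shallow networks, and from $n(n+1)$ to $\cO(n^{4/3})$ for deep ones.

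Our second result shows that global solutions of (\ref{max margin}) can be as large as these bounds allow. For an explicit distribution on a spherical shell in $\bR^d$, the maximal margin is of constant order, and every shallow max-margin network satisfies
\[
\#\{\text{neurons}\}\gtrsim \frac{(n\Lambda)^{\frac{2(d-1)}{3d}}}{\log^2 n}
\]
with high probability (Theorem \ref{thm:lower}). Some max-margin network has that many support vectors. By combining copies of this example, we show that the powers of $n$, $\Lambda$ and $\gamma$ in (\ref{intro bound}) are all optimal (Corollary \ref{cor:blocks}).

Section \ref{sec:networks} defines the networks and collects width-independent bounds on their covering numbers. The main results are stated and derived in Section \ref{sec:main}, and are compared with the literature in Section \ref{sec:discussion}. Section \ref{sec:proofs} contains the proofs of four lemmas.

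\section{Homogeneous Neural Networks and Their Covering Numbers}\label{sec:networks}

Throughout, $n,d\ge2$. The unit ball and the unit sphere of $\bR^d$ are $\bB^d$ and $\bS^{d-1}$, and $\sigma(t)=t_+=\max\{t,0\}$. A network of depth $L\ge2$ is a real-valued function
\[
f_\theta(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \theta=(W_1,\dots,W_L),
\]
whose hidden layers have arbitrary finite widths. When we count neurons, we ignore hidden units whose incoming and outgoing weights all vanish. We measure the size of the weights by
\[
\kappa(\theta):=\left(\|\theta\|_2^2/L\right)^{L/2}\ge\prod_{l=1}^L\|W_l\|_F,
\]
and set $\cF_L:=\{f_\theta:\kappa(\theta)\le1\}$. The function $f_\theta(x)$ is positively homogeneous of degree one in $x$. Both $f_\theta(x)$ and $\kappa(\theta)$ are positively homogeneous of degree $L$ in $\theta$, so that $\{f_\theta:\kappa(\theta)\le M\}=M\cF_L$.

A shallow network ($L=2$) has the form $f_\theta(x)=\sum_j a_j\sigma(w_j^\intercal x)$. Its path norm $\sum_j|a_j|\|w_j\|_2$ is at most $\kappa(\theta)$. The two become equal if the neurons are rescaled so that $|a_j|=\|w_j\|_2$, which can be done without changing the function \citep{neyshabur2015}. Let $\cF_{2,N}\subseteq\cF_2$ consist of the networks with $\kappa(\theta)\le1$ and at most $N$ neurons. The following exponent will be used repeatedly:
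\[
p:=\frac{2(d-1)}{d+2}\in\Big[\frac12,2\Big),\qquad \frac{p}{p+1}=\frac{2(d-1)}{3d}.
\]
We write $\cN(t,\cG)$ for the least number of balls of radius $t$ in the supremum norm that cover a class $\cG$. Our arguments rely on two known estimates.

\begin{theorem}\label{thm:known}
The following bounds hold.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item \textnormal{\citep[Theorem 1]{golowich2018}} For any $x_1,\dots,x_k\in\bR^d$ and independent uniform signs $\xi_i$,
\[
\bE\sup_{f\in\cF_L}\sum_{i=1}^k\xi_if(x_i)\le\left(\sqrt{2L\log2}+1\right)\Big(\sum_{i=1}^k\|x_i\|_2^2\Big)^{1/2}.
\]
\item \textnormal{\citep[Section 5.2]{yang2024}} Let $\cG$ and $\cG_N$ be the classes of functions $z\mapsto f(z,1)$ on $\bB^{d-1}$, where $f$ ranges over $\cF_2$ and $\cF_{2,N}$, respectively. For $0<t\le1$, with constants depending only on $d$,
\[
\log\cN(t,\cG)\lesssim t^{-p}\log(1+1/t),\qquad \log\cN(t,\cG_N)\lesssim N\log(1+1/t).
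\]
\end{enumerate}
\end{theorem}

The next lemma puts these estimates in the form that we need. It is proved in Subsection \ref{sec:proof cover}.

\begin{lemma}\label{lem:cover}
The bounds in Theorem \ref{thm:known}(2) also hold for the restrictions of $\cF_2$ and $\cF_{2,N}$ to $\bS^{d-1}$. Moreover, for any $u_1,\dots,u_k\in\bS^{d-1}$, the set $\{(f(u_i))_{i=1}^k:f\in\cF_L\}$ is covered by at most $e^k$ Euclidean balls of radius $\sqrt{k}\,\delta_k$, where $\delta_k=C\sqrt{L/k}$ and $C$ is an absolute constant. If $L=2$, one may also take $\delta_k=C_d(\log(2k)/k)^{1/p}$.
\end{lemma}

\section{Margin Maximization}\label{sec:main}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with values in $\bB^d\setminus\{0\}$. The labels $Y_i\in\{-1,1\}$ are arbitrary and may be chosen after all the inputs have been seen.

\begin{assumption}\label{radial}
Conditionally on the direction $U:=X/\|X\|_2$, the variable $\log\|X\|_2$ has a density bounded by $\Lambda$.
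\end{assumption}

The distribution of $U$ is unrestricted. The uniform distribution on $\bB^d$, or on its intersection with a cone of positive volume, satisfies the assumption with $\Lambda=d$. If $X=SX'$, where $X'\in\bB^d\setminus\{0\}$ is arbitrary and $S$ is an independent scale that is uniform on $[1/2,1]$, then it holds with $\Lambda=2$ in every dimension.

If $q(\theta):=\min_iY_if_\theta(X_i)$ is positive, the normalized margin of $\theta$ is $\gamma(\theta):=q(\theta)/\kappa(\theta)$, and its support vectors are the samples at which the minimum is attained. Neither changes when $\theta$ is multiplied by a positive number. We put
\[
I(\theta):=\{i:Y_if_\theta(X_i)=1\}.
\]
Under the normalization $q(\theta)=1$, this set indexes the support vectors, and $\kappa(\theta)=1/\gamma(\theta)$.

\subsection{Support Vectors}

We bound the number of inputs on or near a level set of any network.

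\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{radial} holds, and fix $L\ge2$ and $\tau>0$. With probability at least $1-e^{-\tau}$, the inequality
\begin{equation}\label{level bound}
\#\{i:1\le|f_\theta(X_i)|\le1+\eta\}\le K(\kappa(\theta))+170\,n\Lambda\eta
\end{equation}
holds simultaneously for all $\eta\ge0$ and all networks of depth $L$ and any width, for the following choices of $K$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item For any $L$, with an absolute constant $C$,
\[
K(M)=C\big(n\Lambda\sqrt{L}M\big)^{2/3}+\tau+1.
\]
\item For $L=2$, with a constant $C_d$ depending only on $d$,
\[
K(M)=C_d(n\Lambda M)^{\frac{2(d-1)}{3d}}\log n+\tau+1.
\]
\end{enumerate}
On this event, for every labeling, each network with normalized margin $\gamma>0$ has at most $K(1/\gamma)$ support vectors.
\end{theorem}

The case $\eta>0$ shows that the conclusion is stable. The same order of magnitude bounds the number of samples whose margin is within a factor $1+K(1/\gamma)/(n\Lambda)$ of the minimum.

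The reason behind the theorem is that, by homogeneity, a support vector imposes the equation $|f(U_i)|=1/\|X_i\|_2$. Its right-hand side is random even when the direction $U_i$ is known. A network with $k$ support vectors thus interpolates $k$ random numbers, and the vectors in $\bR^k$ that can be interpolated with a given norm occupy a small volume. The following lemma weighs this volume against the number of subsets of size $k$.

\begin{lemma}\label{lem:incidence}
Suppose that Assumption \ref{radial} holds. Let $1\le k\le n$, $M>0$ and $\eta\ge0$, and let $\delta_k$ be as in Lemma \ref{lem:cover}. The probability that some $f\in M\cF_L$ satisfies $1\le|f(X_i)|\le1+\eta$ for at least $k$ indices $i$ is at most
\[
\left(\frac{31\,n\Lambda(M\delta_k+\eta)}{k}\right)^k.
\]
\end{lemma}

\begin{proof}
The event is measurable, because the parameters range over a countable union of compact sets. Condition on the directions $U_1,\dots,U_n$. The variables $T_i:=-\log\|X_i\|_2\ge0$ are then independent, with densities bounded by $\Lambda$. The function $G(t):=\log\max\{1,|t|\}$ is $1$-Lipschitz. If $1\le|f(X_i)|\le1+\eta$, then $|f(U_i)|=e^{T_i}|f(X_i)|\ge1$, and therefore
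\[
T_i\le G(f(U_i))\le T_i+\eta.
\]
Fix a set $J$ of $k$ indices. By Lemma \ref{lem:cover}, the vectors $(G(f(U_i)))_{i\in J}$ with $f\in M\cF_L$ lie in at most $e^k$ balls of radius $\sqrt{k}M\delta_k$, whose centers depend only on the directions. If some $f\in M\cF_L$ satisfies the inequalities for all $i\in J$, then $(T_i)_{i\in J}$ is within distance $\sqrt{k}(M\delta_k+\eta)$ of one of these centers. The density of this vector is at most $\Lambda^k$, and the unit ball of $\bR^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence the conditional probability is at most
\[
e^k\left(\sqrt{2\pi e}\,\Lambda(M\delta_k+\eta)\right)^k.
\]
There are at most $(en/k)^k$ sets $J$, and $e^2\sqrt{2\pi e}<31$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
When $L=2$, let $\delta_k$ be the smaller of the two values in Lemma \ref{lem:cover}. For each integer $k$ with $\tau+1\le k\le n$, apply Lemma \ref{lem:incidence} with
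\[
M_k:=\frac{k}{170\,n\Lambda\delta_k},\qquad \eta_k:=\frac{k}{170\,n\Lambda}.
\]
The resulting event has probability at most $(62/170)^k\le e^{-k}$. Since $\sum_{k\ge\tau+1}e^{-k}\le e^{-\tau}$, none of these events occurs with probability at least $1-e^{-\tau}$.

Suppose that this is the case. Take any $\theta$ and $\eta$, and let $k$ be the left-hand side of (\ref{level bound}). We may assume that $k\ge\tau+1$. Then $\eta>\eta_k$ or $\kappa(\theta)>M_k$, which means that
\[
k<170\,n\Lambda\eta\qquad\text{or}\qquad k/\delta_k<170\,n\Lambda\kappa(\theta).
\]
The first alternative implies (\ref{level bound}). The second gives $k^{3/2}\lesssim n\Lambda\sqrt{L}\kappa(\theta)$, which proves (1). For $L=2$, it also gives $k^{1+1/p}\lesssim n\Lambda\kappa(\theta)(\log n)^{1/p}$, which proves (2). For the last assertion, normalize $\theta$ so that $q(\theta)=1$ and take $\eta=0$.
\end{proof}

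\begin{remark}
If $X$ has a Lebesgue density, the conditional density in Assumption \ref{radial} exists but may be unbounded. The proof then still bounds the number of indices at which this density is at most $\Lambda$, because only such values enter the volume estimate. The expected fraction of the remaining indices tends to zero as $\Lambda\to\infty$. So for every absolutely continuous distribution on $\bB^d$ and fixed $L$ and $\gamma$, networks with margin at least $\gamma$ have $o(n)$ support vectors, uniformly and in probability.
\end{remark}

\subsection{Rank and Width}

A feasible $\theta$ is a KKT point of (\ref{max margin}) if
\begin{equation}\label{kkt}
\theta=\sum_{i\in I(\theta)}\alpha_iY_ig_i
\end{equation}
for some $\alpha_i\ge0$ and some Clarke subgradients $g_i$ of $\theta\mapsto f_\theta(X_i)$. A feasible $\theta$ is nonzero, so a KKT point has $I(\theta)\neq\emptyset$ and $q(\theta)=1$. These points are the outcome of training in the following sense. If gradient flow on the logistic or exponential loss $\ell$ ever reaches $\sum_i\ell(Y_if_\theta(X_i))<\ell(0)$, then it converges in direction to a KKT point \citep{lyu2020,ji2020}.

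We call $\theta'$ a pruning of $\theta$ if it is obtained by multiplying the incoming and outgoing weights of each hidden unit by a nonnegative factor that depends only on the unit.

\begin{theorem}\label{thm:width}
On the event of Theorem \ref{thm:upper}, the following statements hold for every labeling.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item Let $\theta$ be a KKT point of (\ref{max margin}) with normalized margin $\gamma$, and let $K=K(1/\gamma)$. Then $\rank W_l\le K$ for all $l$. Some pruning of $\theta$ has the same normalized margin, at most $K^2+1$ neurons in each hidden layer, and at most $K+1$ neurons in the last hidden layer.
\item If $L=2$, every $\theta$ has a pruning with at most $K(\kappa(\theta))+1$ neurons, the same norm, and no larger hinge loss $\sum_i(1-Y_if_\theta(X_i))_+$.
\end{enumerate}
\end{theorem}

A network is feasible exactly when its hinge loss is zero. Thus, if $\gamma^*$ is the largest margin of a shallow network of any width, part (2) shows that it is attained with at most $K(1/\gamma^*)+1$ neurons. The same part applies to data that are not separable. For every $\lambda>0$, the objective $\frac1n\sum_i(1-Y_if_\theta(X_i))_+ +\lambda\kappa(\theta)$ equals $1$ at $\theta=0$, so only networks with $\kappa(\theta)\le1/\lambda$ matter. Its minimum over all widths is therefore attained with at most $K(1/\lambda)+1$ neurons.

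The proof uses a version of Carath\'eodory's elimination that preserves the outputs only on $I(\theta)$. This set can grow while neurons are removed. Theorem \ref{thm:upper} still applies at the end, because it is uniform over all networks of a given norm. The elimination is carried out in Subsection \ref{sec:proof prune}.

\begin{lemma}\label{lem:prune}
Every $\theta$ has a pruning $\theta'$ with $\|\theta'\|_2=\|\theta\|_2$ and $I(\theta')\supseteq I(\theta)$, whose $l$-th hidden layer has at most $|I(\theta')|\rank W_{l+1}+1$ neurons for each $l$. It can be chosen so that feasibility is preserved and, when $L=2$, so that the hinge loss does not increase.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Let $h_{l-1}(x)$ be the vector to which $W_l$ is applied, so that $h_0(x)=x$. The output $f_\theta(X_i)$ depends on $W_l$ only through $W_lh_{l-1}(X_i)$. At any parameter where it is differentiable, its gradient with respect to $W_l$ is therefore of the form $b\,h_{l-1}(X_i)^\intercal$, where the vector $b$ is locally bounded. Since $h_{l-1}(X_i)$ is continuous in $\theta$, this form is preserved by limits and convex combinations, and so it holds for Clarke subgradients. Equation (\ref{kkt}) now gives $\rank W_l\le|I(\theta)|\le K$.

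For any $\theta$, let $\theta'$ be given by Lemma \ref{lem:prune}. As $\kappa(\theta')=\kappa(\theta)$, Theorem \ref{thm:upper} yields $|I(\theta')|\le K(\kappa(\theta))$. The bounds on the number of neurons in (1) and (2) follow, using $\rank W_L\le1$ for the last hidden layer. In (1), the pruning is feasible and $I(\theta')\ne\emptyset$, so $q(\theta')=1$ and the margin is unchanged.
\end{proof}

\subsection{Lower Bounds}

Theorem \ref{thm:upper} allows for networks that are designed to pass through many inputs, and one might expect the solutions of (\ref{max margin}) to be much smaller. We show that they need not be. In this subsection $L=2$, and a max-margin network is a global solution of (\ref{max margin}) over all widths. If the problem is feasible, such a solution exists by Lemma \ref{lem:prune} and compactness.

For $\Lambda\ge2$, consider the distribution
\begin{equation}\label{shell}
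X=\frac{U}{2(1-V)},\qquad Y=1,
\end{equation}
where $U$ has the uniform distribution $\nu$ on $\bS^{d-1}$, and $V$ is independent of $U$ and uniform on $[0,1/\Lambda]$. The inputs fill a spherical shell with inner radius $1/2$, and Assumption \ref{radial} holds. This is the one-class problem of separating the shell from the origin. Corollary \ref{cor:blocks} below gives examples with two balanced classes. Let $c_0:=\int\sigma(u^\intercal v)\,d\nu(v)\in(0,1)$, which does not depend on $u\in\bS^{d-1}$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and $\beta\in(0,1/2)$. There are $c,n_0>0$, depending only on $d$ and $\beta$, such that the following holds for the distribution (\ref{shell}) whenever $n\ge n_0$ and $2\le\Lambda\le n^\beta$. The maximal margin is at least $c_0/2$. With probability at least $1-n^{-2}$, every max-margin network has more than
\[
N:=\left\lfloor\frac{c\,(n\Lambda)^{\frac{2(d-1)}{3d}}}{\log^2n}\right\rfloor
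\]
neurons, and some max-margin network has at least $N$ support vectors.
\end{theorem}

Thus the bounds in Theorems \ref{thm:upper}(2) and \ref{thm:width}(2) are attained up to a factor $\log^3n$. For $\Lambda=2$, the distribution does not depend on $n$.

We first restate the problem on the sphere. Call a function $g:\bS^{d-1}\to\bR$ admissible if $g(U_i)\ge1-V_i$ for all $i$. A network $f_\theta$ is feasible exactly when $f_\theta/2$ is admissible. Its mean is controlled by its norm:
\begin{equation}\label{mean norm}
\int f_\theta\,d\nu=c_0\sum_ja_j\|w_j\|_2\le c_0\kappa(\theta).
\end{equation}
In the other direction, define
\[
(Rh)(u):=\int\sigma(u^\intercal v)h(v)\,d\nu(v),
\]
and suppose that $g=Rh$ is admissible for a continuous function $h\ge0$. By Carath\'eodory's theorem, a finite network with path norm $\int h\,d\nu=c_0^{-1}\int g\,d\nu$ agrees with $g$ at $U_1,\dots,U_n$. Every max-margin network therefore satisfies
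\begin{equation}\label{norm mean}
\kappa(\theta)\le\frac{2}{c_0}\int g\,d\nu.
\end{equation}
The choice $h=1/c_0$, for which $g=1$, gives $\kappa(\theta)\le2/c_0$ for every sample. The proof of Theorem \ref{thm:lower} has three steps.
\begin{enumerate}[leftmargin=60pt,label=\textbf{Step \arabic*.},parsep=0pt]
\item Use the gaps in the sample to construct an admissible $Rh$, with $h\ge0$, whose mean is below $1$ by a definite amount.
\item Show that no admissible network with few neurons has such a small mean.
\item Compare the two estimates through (\ref{mean norm}) and (\ref{norm mean}).
\end{enumerate}

Set $k_*:=(n\Lambda)^{p/(p+1)}$, so that $n^{1/3}\le k_*\le n$. The first two steps are the following lemmas, proved in Subsections \ref{sec:proof gain} and \ref{sec:proof deficit}. In both, $2\le\Lambda\le n^\beta$, the constants depend only on $d$, and $n$ is sufficiently large in terms of $d$.

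\begin{lemma}\label{lem:gain}
There is a deterministic number $\epsilon\asymp k_*/(n\Lambda\log n)$ such that, with probability at least $1-n^{-2}/2$, there is a continuous $h\ge0$ for which $g=Rh$ is admissible and $\int g\,d\nu\le1-\epsilon/2$.
\end{lemma}

\begin{lemma}\label{lem:deficit}
Let $N\ge1$. With probability at least $1-n^{-2}/2$, every admissible $g\in c_0^{-1}\cF_{2,N}$ satisfies
\[
1-\int g\,d\nu\lesssim\frac{N\log n}{n\Lambda}+n^{-\min\{1,1/p\}}\log^2n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bound on the margin was obtained above. Suppose that the events of both lemmas occur, and that some max-margin network $f_\theta$ has at most $N$ neurons. Then $f_\theta/2$ is admissible and belongs to $c_0^{-1}\cF_{2,N}$. By (\ref{mean norm}), (\ref{norm mean}) and Lemma \ref{lem:gain}, its mean is at most $1-\epsilon/2$. Lemma \ref{lem:deficit} gives
\begin{equation}\label{compare}
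\frac{k_*}{n\Lambda\log n}\lesssim\frac{N\log n}{n\Lambda}+n^{-\min\{1,1/p\}}\log^2n.
\end{equation}
The left-hand side equals $(n\Lambda)^{-1/(p+1)}/\log n$, which is at least $n^{-(1+\beta)/(p+1)}/\log n$. Since $\beta<1/2\le\min\{p,1/p\}$, we have $(1+\beta)/(p+1)<\min\{1,1/p\}$. The last term of (\ref{compare}) can thus be absorbed for large $n$, and we obtain $N\gtrsim k_*/\log^2n$. This is a contradiction if $c$ is small enough.

Finally, apply Lemma \ref{lem:prune} to any max-margin network. The result $\theta'$ is again a max-margin network, and it has at most $|I(\theta')|+1$ neurons. Hence $|I(\theta')|\ge N$.
\end{proof}

The exponent $2(d-1)/(3d)$ tends to $2/3$ as $d$ grows. Placing copies of (\ref{shell}) in orthogonal subspaces also produces the right dependence on the margin.

\begin{corollary}\label{cor:blocks}
For any $\zeta>0$ and $\beta\in(0,1/2)$, there are $d$, $n_0$ and $c>0$ with the following property. Let $r\ge2$ be even, $n\ge rn_0$ and $2\le\Lambda\le(n/r)^\beta$. There is a distribution on $\bB^{rd}\times\{-1,1\}$, with equally likely labels and satisfying Assumption \ref{radial}, for which the maximal margin is at least $c/\sqrt r$ and, with probability at least $0.99$,
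\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item every max-margin network has at least $(n\Lambda/r)^{2/3-\zeta}$ neurons;
\item some max-margin network has at least $r(n\Lambda/r)^{2/3-\zeta}$ support vectors.
\end{enumerate}
\end{corollary}

For this margin, the upper bound (\ref{intro bound}) is of order $(n\Lambda\sqrt r)^{2/3}=r(n\Lambda/r)^{2/3}$, and it is below $n$ exactly when $\Lambda<(n/r)^{1/2}$. So part (2) matches it, up to an arbitrarily small loss in the exponent, over essentially the whole range in which it is informative.

\begin{proof}
Choose $d$ with $2(d-1)/(3d)>2/3-\zeta$. Split $\bR^{rd}$ into $r$ orthogonal blocks of dimension $d$, with projections $P_1,\dots,P_r$, and split the blocks into two sets $B_+$ and $B_-$ of equal size. To draw a sample, choose a block uniformly, draw $X$ in it as in (\ref{shell}), and give it the label $\pm1$ according to whether the block is in $B_\pm$.

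Let $M_b\le2/c_0$ be the least value of $\kappa$ for the one-class problem in block $b$, and let $f_b$ be any solution of it. Deleting a neuron with a negative outer weight preserves feasibility, so $f_b$ has no such neuron. Thus $f_b(x)=M_b\int\sigma(v_b^\intercal x)\,d\pi_b(v_b)$ for a finitely supported probability measure $\pi_b$ on the unit sphere of the block. Put
\[
f_\pm(x):=\int\sigma\Big(\sum_{b\in B_\pm}M_bv_b^\intercal x\Big)\prod_{b\in B_\pm}d\pi_b(v_b).
\]
The network $f_+-f_-$ equals $\pm f_b$ on each block $b\in B_\pm$, and its path norm is
\[
M:=\Big(\sum_{b\in B_+}M_b^2\Big)^{1/2}+\Big(\sum_{b\in B_-}M_b^2\Big)^{1/2}\le\frac{2\sqrt{2r}}{c_0}.
\]
Conversely, let $\sum_ja_j\sigma(w_j^\intercal x)$ be feasible. For $b\in B_+$, the network $\sum_{a_j>0}a_j\sigma((P_bw_j)^\intercal x)$ is feasible for the problem in block $b$. By Minkowski's inequality,
\[
\sum_{a_j>0}a_j\|w_j\|_2\ge\bigg(\sum_{b\in B_+}\Big(\sum_{a_j>0}a_j\|P_bw_j\|_2\Big)^2\bigg)^{1/2}\ge\Big(\sum_{b\in B_+}M_b^2\Big)^{1/2}.
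\]
The same argument applies to the negative outer weights and $B_-$. Hence $f_+-f_-$ is a max-margin network, and its support vectors are those of all the $f_b$ together. Also, every max-margin network gives equality above, so its projected networks have the least possible path norm in every block.

Call a block good if it contains between $n/(2r)$ and $2n/r$ samples and the conclusion of Theorem \ref{thm:lower} holds in it, where we apply that theorem with a fixed exponent in $(\beta,1/2)$. If $n_0$ is large, each block is good with probability at least $1-1/200$, and the value of $N$ in a good block is at least $2(n\Lambda/r)^{2/3-\zeta}$. By Markov's inequality, at least $r/2$ blocks are good with probability at least $0.99$. This proves (1). For (2), choose $f_b$ in each good block to be the solution with many support vectors.
\end{proof}

\section{Discussions and Related Works}\label{sec:discussion}

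\textit{Sparsity of norm-regularized networks.} Besides the representer theorems cited in the introduction, \citet{dedios2020} proved that every minimizer of the variation norm under interpolation constraints has at most $\cO(n)^{\cO(d)}$ neurons. \citet{delgrande2026} studied the finiteness and stability of the support through dual certificates. \citet{liang2026} bounded the effective width reached by stochastic gradient descent by a quantity that depends on the training inputs and grows with their number. For deep networks, \citet{shenouda2024} refined the bound of \citet{jacot2022} in terms of the ranks of the features on the sample. The elimination of neurons along linear dependencies in Lemma \ref{lem:prune} is standard; see for instance \citet{mishkin2023}. Our contribution to it is the bound on the number of equations that have to be preserved.

\textit{Support vectors and low rank.} For kernel machines, \citet{steinwart2003} showed that the number of samples with a nonzero coefficient grows linearly when the Bayes risk is positive. That count includes the samples that violate the margin, whereas Theorem \ref{thm:width}(2) depends only on those that lie on it. In very high dimension, every sample can be a support vector of a linear classifier \citep{hsu2021}. This agrees with (\ref{intro bound}), which is vacuous when $\Lambda/\gamma\gtrsim\sqrt n$. Low rank of trained weights has been proved for leaky ReLU networks on nearly orthogonal data \citep{frei2023}, and \citet{timor2023} bounded ratios of Frobenius and spectral norms in sufficiently deep networks. Theorem \ref{thm:width}(1) concerns the exact rank at every KKT point. The reconstruction method of \citet{haim2022} recovers training samples from equation (\ref{kkt}), and our result limits how many samples can appear in that equation. This is not a privacy guarantee, since the other samples may influence which KKT point is reached.

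\textit{Random points on hypersurfaces.} \citet{ariascastro2005} asked how many random points can lie on a regular curve or surface, and used covering arguments to obtain exponents of the form $p/(p+1)$ for classical smoothness classes. Lemma \ref{lem:incidence} is an estimate of this kind. It needs only Euclidean covers on $k$ points, which is why Theorem \ref{thm:upper}(1) involves neither the dimension nor a logarithm. For $d=2$, our exponent $1/3$ is also that of the number of vertices of the convex hull of random points in a disk \citep{renyi1963}. The exponent $p$ comes from the approximation of zonoids by zonotopes \citep{bourgain1989,matousek1996}. This connection was developed for neural networks by \citet{bach2017} and \citet{siegel2023}, and underlies the entropy estimate of \citet{yang2024} in Theorem \ref{thm:known}(2).

\textit{Limitations.} Assumption \ref{radial} excludes inputs normalized to a sphere. It also excludes a bias implemented by a constant coordinate, unless the augmented input $(x,1)$ is randomly rescaled. Theorem \ref{thm:lower} shows that the dependence on $\Lambda$ cannot be removed, but we do not know how the width of max-margin networks with biases grows when the inputs have a bounded density. Our lower bound on support vectors holds for some max-margin network, while the one on neurons holds for all of them. We have not shown that the logarithmic factors, the rank bound or the width bound for deep networks are optimal.

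\section{Proofs}\label{sec:proofs}

It remains to prove Lemmas \ref{lem:cover}, \ref{lem:prune}, \ref{lem:gain} and \ref{lem:deficit}.

\subsection{Proof of Lemma \ref{lem:cover}}\label{sec:proof cover}

The sphere is covered by a number of caps of angular radius $\pi/4$ that depends only on $d$. The classes $\cF_2$ and $\cF_{2,N}$ are invariant under rotations. After a rotation, a cap consists of the points $u=(z,1)/\|(z,1)\|_2$ with $z\in\bB^{d-1}$, and $f(u)=f(z,1)/\|(z,1)\|_2$. Since $\|(z,1)\|_2\ge1$, a cover of $\cG$ or $\cG_N$ gives a cover of the same radius on the cap. Taking the product of these covers over the caps proves the first assertion.

Now let $t=C_d(\log(2k)/k)^{1/p}$ with $C_d\ge2$. If $t\ge1$, one ball of radius $t$ covers $\cF_2$ on the sphere. Otherwise, $\log(1+1/t)\lesssim\log(2k)$, and the logarithm of the covering number is $\cO(C_d^{-p}k)$. This is at most $k$ if $C_d$ is large. A cover of radius $t$ in the supremum norm induces a Euclidean cover of radius $\sqrt k\,t$ on any $k$ points, which proves the bound for $L=2$.

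For general $L$, let $Z_1,\dots,Z_k$ be independent standard Gaussian variables. Write $Z_i=\xi_i|Z_i|$, where the signs $\xi_i$ are independent of the moduli. By homogeneity, $Z_if(u_i)=\xi_if(|Z_i|u_i)$. Theorem \ref{thm:known}(1), applied conditionally on the moduli, gives
\[
\bE\sup_{f\in\cF_L}\sum_{i=1}^kZ_if(u_i)\lesssim\sqrt L\,\bE\Big(\sum_{i=1}^kZ_i^2\Big)^{1/2}\le\sqrt{Lk}.
\]
By Sudakov's inequality \citep[Theorem 5.30]{wainwright2019}, the logarithm of the Euclidean covering number of $\{(f(u_i))_{i=1}^k:f\in\cF_L\}$ at radius $\rho$ is $\cO(Lk/\rho^2)$. It is at most $k$ for $\rho=C\sqrt L$, which corresponds to $\delta_k=C\sqrt{L/k}$.

\subsection{Proof of Lemma \ref{lem:prune}}\label{sec:proof prune}

Let $J$ be the set of neurons of the $l$-th hidden layer, and suppose that $|J|>|I(\theta)|\rank W_{l+1}+1$. Denote the incoming and outgoing weight vectors of neuron $j$ by $w_j$ and $v_j$, and the input of the layer by $h_{l-1}(x)$. Consider the following equations for $b\in\bR^J$:
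\[
\sum_{j\in J}b_j\,\sigma(w_j^\intercal h_{l-1}(X_i))\,v_j=0\quad\text{for } i\in I(\theta),\qquad \sum_{j\in J}b_j\left(\|w_j\|_2^2+\|v_j\|_2^2\right)=0.
\]
The vectors $v_j$ are columns of $W_{l+1}$, so at most $|I(\theta)|\rank W_{l+1}+1$ of the scalar equations are independent. There is thus a nonzero solution $b$. By the last equation, it has entries of both signs.

Let $\theta(t)$ be obtained by multiplying $w_j$ and $v_j$ by $\sqrt{1+tb_j}$ for each $j\in J$. The norm of $\theta(t)$ does not depend on $t$. For $i\in I(\theta)$, neither does the pre-activation of the next layer at $X_i$, and so neither does the output $f_{\theta(t)}(X_i)$. Increase $t$ from zero until, for the first time, some factor $1+tb_j$ vanishes or a new index enters $I(\theta(t))$. This time is finite because $b$ has a negative entry. Up to this time, none of the continuous functions $t\mapsto Y_if_{\theta(t)}(X_i)$ crosses the level $1$, so feasibility is preserved. If $L=2$, these functions are affine, and so is the hinge loss on this interval. Its slope is linear in $b$, and we make it nonpositive by replacing $b$ with $-b$ if necessary.

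This operation is a pruning. It does not increase the rank of any weight matrix, create a neuron, or remove an index from $I(\theta)$. It either deletes a neuron or enlarges $I(\theta)$. After finitely many repetitions, it can no longer be applied to any layer, and the resulting parameter has the required properties.

\subsection{Proof of Lemma \ref{lem:gain}}\label{sec:proof gain}

We lower the constant function $1$ by $\epsilon$ and repair each violated constraint with a narrow bump. The bumps have random centers, which will ensure that the density $h$ stays nonnegative.

Let $\cP_m$ be the space of restrictions to $\bS^{d-1}$ of homogeneous polynomials of degree $m$. Its dimension is $D_m=\binom{m+d-1}{d-1}\asymp m^{d-1}$ for $m\ge1$. Choose the largest $m$ with $D_m\le k_*/\log n$, and set
\[
\epsilon:=\frac{D_m}{4n\Lambda}.
\]
For large $n$, we have $m\ge1$. Since $D_{m+1}\le dD_m$, we also have $D_m\asymp k_*/\log n$. In particular, $\epsilon$ has the stated order, $D_m\le n$ and $\epsilon\le1/(4\Lambda)$.

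Let $Z_m$ be the reproducing kernel of $\cP_m\subseteq L^2(\nu)$. By orthogonal invariance, $Z_m(u,u)=D_m$ for all $u$. Hence $|Z_m(u,v)|\le D_m$ and $\int Z_m(u,v)^2\,d\nu(v)=D_m$, and every $P\in\cP_m$ satisfies $\|P\|_\infty\le D_m^{1/2}\|P\|_{L^2(\nu)}$. The bump $\psi(u,v):=Z_m(u,v)^2/D_m^2$ therefore has the properties
\[
\psi(u,\cdot)\in\cP_{2m},\qquad 0\le\psi\le1,\qquad\psi(u,u)=1,\qquad\int\psi(u,v)\,d\nu(v)=\frac1{D_m}.
\]
In particular, $\|\psi(u,\cdot)\|_{L^2(\nu)}^2\le1/D_m$.

The space $\cP_{2m}$ is the orthogonal sum of the spaces of spherical harmonics of even degree at most $2m$. On harmonics of even degree $j$, the operator $R$ is multiplication by a nonzero number of modulus $\asymp(1+j)^{-(d+2)/2}$; see \citet{bourgain1989} or \citet[Appendix D.2]{bach2017}. So $R$ is invertible on $\cP_{2m}$, and its inverse has norm $\cO(m^{(d+2)/2})$ in $L^2(\nu)$. Define $\phi(u,\cdot):=R^{-1}\psi(u,\cdot)\in\cP_{2m}$. Using $D_{2m}\lesssim D_m$, we obtain
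\begin{equation}\label{phi bounds}
|\phi(u,v)|\le B,\qquad\int\phi(u,v)^2\,d\nu(v)\le\frac{B^2}{D_m},\qquad\int\phi(u,v)\,d\nu(v)=\frac1{c_0D_m},
\end{equation}
for some $B\asymp m^{(d+2)/2}\asymp D_m^{1/p}$. The kernel $\phi$ is invariant under orthogonal maps applied to both arguments. As a reflection exchanges $u$ and $v$, it is symmetric.

Let $J:=\{i:V_i<\epsilon\}$, and define
\[
h(v):=\frac{1-\epsilon}{c_0}+\epsilon\sum_{i\in J}\phi(U_i,v),\qquad g(u):=(Rh)(u)=1-\epsilon+\epsilon\sum_{i\in J}\psi(U_i,u).
\]
If $i\in J$, then $g(U_i)\ge1$. If $i\notin J$, then $g(U_i)\ge1-\epsilon\ge1-V_i$. Thus $g$ is admissible. The number $|J|$ is binomial with mean $n\Lambda\epsilon=D_m/4$. By the Chernoff bound, $|J|\le D_m/2$ except with probability $e^{-D_m/12}$, and in that case
\[
\int g\,d\nu=1-\epsilon+\epsilon|J|/D_m\le1-\epsilon/2.
\]

We are left with showing that $h\ge0$. For fixed $v$, the variables $\mathbf 1\{V_i<\epsilon\}\phi(U_i,v)$ are independent and bounded by $B$ in absolute value. By (\ref{phi bounds}) and the symmetry of $\phi$, their means are positive and do not depend on $v$, and the sum of their variances is at most $n\Lambda\epsilon B^2/D_m=B^2/4$. Let $Q(v)$ be their centered sum. Bernstein's inequality gives, for $s\ge1$,
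\[
\bP(|Q(v)|>sB)\le2\exp\left(-\frac{s^2/2}{1/4+2s/3}\right)\le2e^{-s/2}.
\]
The function $Q$ lies in $\cP_{2m}$, so it is a trigonometric polynomial of degree at most $2m$ on each great circle. Its derivative along the circle is then bounded by $2m\|Q\|_\infty$. Consequently, $\|Q\|_\infty$ is at most twice the maximum of $|Q|$ on a geodesic $1/(4m)$-net, and there is such a net with $\cO(m^{d-1})=\cO(n)$ points. Taking $s=8\log n$, we get $\|Q\|_\infty\le16B\log n$ except with probability $\cO(n^{-3})$. On this event,
\[
h\ge\frac12-16\,\epsilon B\log n.
\]
Since $k_*^{1+1/p}=n\Lambda$,
\[
\epsilon B\log n\lesssim\frac{D_m^{1+1/p}\log n}{n\Lambda}\le(\log n)^{-1/p}.
\]
Hence $h\ge0$ for large $n$. The total probability of failure is $e^{-D_m/12}+\cO(n^{-3})$, which is at most $n^{-2}/2$ for large $n$.

\subsection{Proof of Lemma \ref{lem:deficit}}\label{sec:proof deficit}

We start with a covering argument. Let $\cG$ be a class of continuous functions on the sphere with $\log\cN(t,\cG)\le H$. We claim that, with probability at least $1-n^{-3}$, every admissible $g\in\cG$ satisfies
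\begin{equation}\label{empty set}
\int\min\{\Lambda(1-g-2t)_+,1\}\,d\nu\le\frac{H+3\log n}{n}.
\end{equation}
To each center $g_0$ of the cover, associate the set $A(g_0):=\{(u,v):v<1-g_0(u)-t\}$. If its probability under the law of $(U,V)$ exceeds the right-hand side of (\ref{empty set}), then it misses all the samples with probability at most $e^{-H}n^{-3}$. So, with probability at least $1-n^{-3}$, every such set contains a sample. If $g$ is admissible and $\|g-g_0\|_\infty\le t$, then $A(g_0)$ contains no sample, and it includes the set $\{(u,v):v<1-g(u)-2t\}$. The probability of the latter set is the left-hand side of (\ref{empty set}), which proves the claim.

We use the claim to bound both terms in the inequality
\begin{equation}\label{split}
1-\int g\,d\nu\le\int\min\{(1-g)_+,1/\Lambda\}\,d\nu+\int(1-g-1/\Lambda)_+\,d\nu.
\end{equation}
For the first term, take $\cG=c_0^{-1}\cF_{2,N}$ and $t=1/(n\Lambda)\ge n^{-2}$. Lemma \ref{lem:cover} allows $H\lesssim N\log n$, so
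\[
\int\min\{(1-g)_+,1/\Lambda\}\,d\nu\le2t+\frac{H+3\log n}{n\Lambda}\lesssim\frac{N\log n}{n\Lambda}.
\]
For the second term, take $\cG=c_0^{-1}\cF_2$ and each $t=2^{-j}$ in $[1/n,1]$. Now Lemma \ref{lem:cover} allows $H\lesssim t^{-p}\log n$. The integrand in (\ref{empty set}) equals $1$ wherever $1-g-1/\Lambda>2t$. By monotonicity in $s$, and because $|g|\le1/c_0$, it follows that
\[
\nu(1-g-1/\Lambda>s)\lesssim\frac{s^{-p}\log n}{n}\qquad\text{for all } s\ge4/n.
\]
Integrating over $s$ gives
\[
\int(1-g-1/\Lambda)_+\,d\nu\lesssim\frac1n+\int_0^{1+1/c_0}\min\left\{1,\frac{s^{-p}\log n}{n}\right\}ds.
\]
The last integral is $\cO(n^{-1}\log n)$ if $p<1$, $\cO(n^{-1}\log^2n)$ if $p=1$, and $\cO((n^{-1}\log n)^{1/p})$ if $p>1$. Substituting these bounds into (\ref{split}) gives the stated inequality. We used the claim at most $2+\log_2n$ times, so the probability of failure is at most $n^{-2}/2$ for large $n$.

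\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2005)]{ariascastro2005}
E.~Arias-Castro, D.~L. Donoho, X.~Huo, and C.~A. Tovey. Connect the dots: how many random points can a regular curve pass through? \emph{Advances in Applied Probability}, 37(3):571--603, 2005.

\bibitem[Bach(2017)]{bach2017}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18(19):1--53, 2017.

\bibitem[Bourgain et~al.(1989)]{bourgain1989}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162:73--141, 1989.

\bibitem[Chizat and Bach(2020)]{chizat2020}
L.~Chizat and F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. In \emph{Conference on Learning Theory}, 2020.

\bibitem[de~Dios and Bruna(2020)]{dedios2020}
J.~de~Dios and J.~Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

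\bibitem[Del~Grande et~al.(2026)]{delgrande2026}
L.~Del~Grande, C.~Brune, and M.~Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

\bibitem[Frei et~al.(2023)]{frei2023}
S.~Frei, G.~Vardi, P.~L. Bartlett, N.~Srebro, and W.~Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Golowich et~al.(2018)]{golowich2018}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{Conference on Learning Theory}, 2018. Full version: arXiv:1712.06541.

\bibitem[Haim et~al.(2022)]{haim2022}
N.~Haim, G.~Vardi, G.~Yehudai, O.~Shamir, and M.~Irani. Reconstructing training data from trained neural networks. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Hsu et~al.(2021)]{hsu2021}
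D.~Hsu, V.~Muthukumar, and J.~Xu. On the proliferation of support vectors in high dimensions. In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\bibitem[Jacot et~al.(2022)]{jacot2022}
A.~Jacot, E.~Golikov, C.~Hongler, and F.~Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Ji and Telgarsky(2020)]{ji2020}
Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Kim et~al.(2025)]{kim2025}
S.~Kim, A.~Mishkin, and M.~Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. In \emph{International Conference on Learning Representations}, 2025.

\bibitem[Liang et~al.(2026)]{liang2026}
S.~Liang, T.~Jacobs, and G.~Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.

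\bibitem[Lyu and Li(2020)]{lyu2020}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Matou\v{s}ek(1996)]{matousek1996}
J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Mathematica}, 177:55--73, 1996.

\bibitem[Mishkin and Pilanci(2023)]{mishkin2023}
A.~Mishkin and M.~Pilanci. Optimal sets and solution paths of ReLU networks. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Neyshabur et~al.(2015)]{neyshabur2015}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. In search of the real inductive bias: on the role of implicit regularization in deep learning. In \emph{International Conference on Learning Representations, Workshop Track}, 2015.

\bibitem[Pilanci and Ergen(2020)]{pilanci2020}
M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. In \emph{International Conference on Machine Learning}, 2020.

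\bibitem[R\'enyi and Sulanke(1963)]{renyi1963}
A.~R\'enyi and R.~Sulanke. \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 2:75--84, 1963.

\bibitem[Rosset et~al.(2007)]{rosset2007}
S.~Rosset, G.~Swirszcz, N.~Srebro, and J.~Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. In \emph{Conference on Learning Theory}, 2007.

\bibitem[Safran et~al.(2022)]{safran2022}
I.~Safran, G.~Vardi, and J.~D. Lee. On the effective number of linear regions in shallow univariate ReLU networks: convergence guarantees and implicit bias. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Shenouda et~al.(2024)]{shenouda2024}
J.~Shenouda, R.~Parhi, K.~Lee, and R.~D. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. \emph{Journal of Machine Learning Research}, 25, 2024.

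\bibitem[Siegel(2023)]{siegel2023}
J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

\bibitem[Steinwart(2003)]{steinwart2003}
I.~Steinwart. Sparseness of support vector machines. \emph{Journal of Machine Learning Research}, 4:1071--1105, 2003.

\bibitem[Timor et~al.(2023)]{timor2023}
N.~Timor, G.~Vardi, and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. In \emph{International Conference on Algorithmic Learning Theory}, 2023.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Wei et~al.(2019)]{wei2019}
C.~Wei, J.~D. Lee, Q.~Liu, and T.~Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. In \emph{Advances in Neural Information Processing Systems}, 2019.

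\bibitem[Yang and Zhou(2024)]{yang2024}
Y.~Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{Journal of Machine Learning Research}, 25(165):1--35, 2024.

\end{thebibliography}

\end{document}
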